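\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,times,hyperref}
\newcommand\bbC{\mathbb C}
\newcommand\bbE{\mathbb E}
\newcommand\bbR{\mathbb R}
\newcommand\bbZ{\mathbb Z}
\newcommand\ba{\boldsymbol a}
\newcommand\hrho{\widehat\rho}
\newcommand\dist{\operatorname{dist}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{A sharp threshold for the size of the beamstop in coherent diffraction imaging of rough single-material objects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coherent diffraction imaging (CDI) a beamstop hides the low spatial frequencies. Under a support constraint alone, the conditioning of their recovery grows exponentially with the width of the hole. We show that this barrier disappears for a rough, thin object made of one known material, once the exit wave is no longer linearized. Our model is two-dimensional and discrete, with at least threefold oversampling. The object is about $n$ pixels wide, and its thicknesses are independent random variables with bounded densities, for example an arbitrary profile plus a small perturbation. Suppose that a square beamstop covers a fixed fraction of the detector \emph{less than one half}. Then, with high probability, the measured intensities determine the object (up to its twin, if there is no absorption) with a global Lipschitz constant polynomial in $n$. For perturbations of fixed size it can be recovered in polynomial time. If the fraction exceeds one half, every method amplifies worst-case noise exponentially. The results are asymptotic, and the degrees of the polynomials are not optimized.
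\end{abstract}

\section{Introduction}
A coherent diffraction imaging (CDI) experiment records the squared modulus of the Fourier transform of the wave leaving a sample. The direct beam has to be blocked, and the low frequencies are lost with it. Barmherzig, Barnett, Epstein, Greengard, Magland and Rachh~\cite{BBE} recover the lost intensities by linear least squares. They show that the norm of their recovery operator grows like $e^{\pi\beta k_0}$, where $2k_0$ is the width of the hole and $\beta$ is the width of the support of the autocorrelation. Exponential growth persists even if the measured phases are supplied, because there are images inside the support whose transforms lie almost entirely behind the beamstop~\cite{Slepian,Thibault}. A support constraint can therefore fill only a hole that is a few speckles wide. In this paper we ask how large the hole may be for a sample made of a single material. For rough samples the answer is half of the detector.

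We use the standard projection model for a thin homogeneous sample~\cite{Paganin,MH}, on a grid. Let $S=[0:n]^2$ be the set of pixels containing the sample. Let $J=(\bbZ/M\bbZ)^2$ be the field of view, where $M=mn$ and the integer $m\geq3$ is the oversampling factor. If pixel $j$ has thickness $t_j\in[0,T]$, measured as a phase shift, then the exit wave is $1+\rho$, where
\begin{equation}\label{model}
\rho_j=\tau(t_j),\qquad \tau(t)=e^{\lambda t}-1,\qquad \lambda=i-\mu .
\end{equation}
The constant $\mu\geq0$ is the known ratio of absorption to phase shift. For a pure phase object $\mu=0$, and we then take $T=2\pi$. Put $\Gamma=\tau([0,T])$. An image is \emph{admissible} if it takes values in $\Gamma$ on $S$ and vanishes elsewhere.

Write $e(x)=e^{2\pi ix}$ and $\hrho(\theta)=\sum_j\rho_je(-j\cdot\theta)$. For a frequency $\theta$, let $|\theta|$ be the largest distance from one of its coordinates to $\bbZ$. For $0<b<1$ the beamstop and the data are
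\[
W_b=\{k\in J:\ |k/M|\leq b/2\},\qquad \ba^2(\rho)=\big(|\hrho(k/M)|^2\big)_{k\in J\setminus W_b}.
\]
The beamstop covers the fraction $b^2+O(1/n)$ of the detector. In the units of~\cite{BBE}, $k_0=bn/2$.

The twin image $\rho^*_j=\overline{\rho_{(n,n)-j}}$ has the same data as $\rho$, and it is admissible when $\mu=0$. We therefore set $d(\rho',\rho)=\|\rho'-\rho\|_2$ if $\mu>0$, and $d(\rho',\rho)=\min(\|\rho'-\rho\|_2,\|\rho'-\rho^*\|_2)$ if $\mu=0$.

\begin{definition}
An object is \emph{$B$-rough} if the $t_j\in[0,T]$, $j\in S$, are independent random variables with densities bounded by $B$.
\end{definition}

The $t_j$ need not be identically distributed. As in smoothed analysis~\cite{ST}, one may add independent perturbations, uniform on $[0,1/B]$, to any profile with values in $[0,T-1/B]$. Throughout we assume that $2\leq B\leq n^A$ for a fixed $A$. The letters $C,c$ denote positive constants that depend only on $m,b,\mu,T,A$ and may change from line to line. We always take $n$ sufficiently large in terms of these parameters.

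\begin{theorem}\label{main}
Let $b^2<\frac12$ and let $\rho$ be $B$-rough. With probability at least $1-1/n$ the following hold.
\begin{enumerate}
\item[(a)] Every admissible $\rho'$ satisfies
\[
d(\rho',\rho)\leq n^C\|\ba^2(\rho')-\ba^2(\rho)\|_\infty .
\]
\item[(b)] Given the parameters of the model, any $\epsilon\in(0,\frac12)$ and any $y$ with $\|y-\ba^2(\rho)\|_\infty\leq\epsilon$, the algorithm of Section~\ref{s.rec} returns $\widetilde\rho$ with $d(\widetilde\rho,\rho)\leq n^C\epsilon$. It uses $e^{C\log^3B}(n\log\frac1\epsilon)^C$ arithmetic operations.
\end{enumerate}
\end{theorem}

In particular, all of the hidden intensities are recovered with error $n^C\epsilon$. By discarding data, the theorem applies to any beamstop contained in $W_b$. The constant $\frac12$ cannot be increased.

\begin{theorem}\label{converse}
Let $b^2>\frac12$. There are $c,c'>0$ with the following properties.
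\begin{enumerate}
\item[(a)] For every $\rho$ of the form~\eqref{model} with all $t_j\in(0,T)$, there is an admissible $\rho'$ with $d(\rho',\rho)>e^{cn}\|\ba^2(\rho')-\ba^2(\rho)\|_\infty$.
\item[(b)] Let $\epsilon=e^{-cn}$, let $\mathcal R$ be any map from data to images, and let $\rho$ be $B$-rough. With probability at least $1-e^{-n}$ there is a $y$ with $\|y-\ba^2(\rho)\|_\infty\leq\epsilon$ and $d(\mathcal R(y),\rho)\geq e^{c'n}\epsilon$.
\end{enumerate}
\end{theorem}

Three points emerge from these theorems and their proofs.
\begin{enumerate}
\item For rough single-material objects, the limit on a square hole is a fraction of the detector, not a number of speckles.
\item The gain comes from the \emph{curvature} of $\Gamma$. The weak-object approximation $\tau(t)\approx\lambda t$ returns us to the real images of~\cite{BBE}, for which every $b>0$ is exponentially ill-conditioned.
\item Some roughness is necessary, but for stability an inverse polynomial amount is enough. The sample acts as its own diffuser: a slowly varying change in thickness modulates the fine structure of the exit wave, and so is seen at large angles.
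\end{enumerate}

Earlier approaches to large holes assume sparsity~\cite{HSC} or penalize total variation~\cite{Malm}. The use of a known modulus in the object plane goes back to Gerchberg and Saxton~\cite{GS}. The closest stability result in spirit is that of Maretzke and Hohage~\cite{MH}, who show that homogeneity replaces an exponential constant by an algebraic one in \emph{linearized near-field} imaging. Behind a beamstop, homogeneity has no such effect in the linearized model. The value $\frac12$ matches a count of dimensions: there is one real unknown per pixel, while the complex transform outside the hole has about $2(1-b^2)$ stable real degrees of freedom per pixel. Such counts are known to be attained by well-chosen linear measurements~\cite{WV}. They need not be attained with a beamstop, as the second point above shows.

In Sections~\ref{s.alg} and~\ref{s.cond} we fill the hole assuming that the phases outside it are known. This is where the threshold arises, through the Brascamp--Lieb inequality. Section~\ref{s.phase} recovers those phases. Generic uniqueness~\cite{Hayes} is not enough for this, since phase retrieval can be unique and yet very ill-conditioned~\cite{BEGM}. We give a quantitative form of the zero-sheet method~\cite{LFB,IL}. Sections~\ref{s.rec} and~\ref{s.big} prove Theorems~\ref{main} and~\ref{converse}. Three technical lemmas are proved in the appendices.

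\section{The Hole Filling Algorithm}\label{s.alg}
Let $\Pi_b$ be the orthogonal projection of $\bbC^J$ onto the frequencies in $W_b$, and let $\Pi_b^\perp=I-\Pi_b$. In this section and the next, $b^2<\frac12$ and we seek $\rho$ given $\Pi_b^\perp\rho$. Each pixel will be found from a small patch around it.

We first construct a window. Given $0<\gamma<\frac12$ and an even integer $r$, let $\ell$ be the least odd integer with $\ell\geq1/\gamma$. Take the $r$-fold convolution of the uniform distribution on the $\ell$ integers centered at $0$, and let $\chi$ be its tensor square, scaled so that $\chi_0=1$. Its support is a centered square $Q$ of side $L=r(\ell-1)+1$, on which $0<\chi\leq1$. The transform $\widehat\chi$ is a product of two real trigonometric polynomials of degree less than $L$. Each is bounded by $L$, and by $L2^{-r}$ at distance at least $\gamma$ from $\bbZ$. In particular,
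\begin{equation}\label{window}
|\widehat\chi(\theta)|\leq L^22^{-r}\quad\text{for }|\theta|\geq\gamma .
\end{equation}

Fix $b'>b$ with $b'^2<\frac12$. For a large constant $C_1$, set
\[
K=B^{C_1}e^{C_1(\log n)^{1/3}},\qquad \gamma=\tfrac12(b'-b),\qquad r=2\lceil5\log_2K\rceil .
\]
Then $L\leq C\log K$, with $C$ independent of $C_1$, and $L<M$. Let $\Theta=\{\theta:|\theta|>b'/2\}$. Let $\nu$ be the sum of Lebesgue measure on $(\bbR/\bbZ)^2$ and the uniform probability measure on the grid $(L^{-1}\bbZ/\bbZ)^2$.

\begin{definition}
For $f\in\bbC^J$, the \emph{local high frequency content} at $j$ is the seminorm
\[
E_j(f)=\Big(\int_\Theta\Big|\sum_{l\in Q}\chi_lf_{j+l}\,e(-l\cdot\theta)\Big|^2d\nu(\theta)\Big)^{1/2}.
\]
\end{definition}

For $p=2$ and $p=\infty$ the array $E(f)=(E_j(f))_{j\in J}$ satisfies
\begin{equation}\label{leak}
\|E(f)\|_p\leq2L\|f\|_p,\qquad \|E(\Pi_bf)\|_p\leq2K^{-9}\|f\|_p .
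\end{equation}
The first bound follows from Parseval's identity. For the second, fix $\theta\in\Theta$. The inner sum for $\Pi_bf$, as a function of $j$, is obtained from $f$ by the Fourier multiplier $\widehat\chi(\theta-k/M)1_{W_b}(k)$. By~\eqref{window} this has $\ell^2$ operator norm at most $L^2K^{-10}$. It is a product of two one-dimensional multipliers, each with total variation at most $CL$ times the bound for it given above. Summation by parts then bounds the $\ell^1$ norm of its kernel by $CL^4K^{-10}\log^2M\leq K^{-9}$.

The algorithm rests on the following estimate, which is proved in the next section.

\begin{proposition}\label{local}
Let $\rho$ be $B$-rough and let $C_1$ be sufficiently large. With probability at least $1-n^{-2}$, for every admissible $\rho'$ and every $j\in S$, the difference $f=\rho'-\rho$ satisfies
\begin{equation}\label{localest}
|f_j|\leq K^{-1}\max_{j+Q}|f|+K^8E_j(f).
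\end{equation}
\end{proposition}

Suppose that we are given $g$ with $\|g-\Pi_b^\perp\rho\|_\infty\leq\eta$, and an admissible $\rho^{\rm old}$ with $\|\rho^{\rm old}-\rho\|_\infty\leq a$. Initially $\rho^{\rm old}=0$ and $a=2$. One round of the algorithm has three steps.
\begin{enumerate}
\item Fill the hole with the current estimate: $\sigma=g+\Pi_b\rho^{\rm old}$.
\item At each pixel of $S$, choose a $K^{-10}a$-net, with at most $CK^{10}$ points, of the part of $\Gamma$ within distance $a$ of the current value.
\item For each $j\in S$, minimize $E_j(\rho'-\sigma)$ over admissible $\rho'$ with values in these nets, and let $\rho^{\rm new}_j$ be the value of a minimizer at $j$. Only the pixels in $j+Q$ are involved.
\end{enumerate}

Since $\rho-\sigma=\Pi_b(\rho-\rho^{\rm old})+(\Pi_b^\perp\rho-g)$, we get $E_j(\rho-\sigma)\leq2K^{-9}a+2L\eta$ from~\eqref{leak}. The minimum in step 3 exceeds this bound by at most $2LK^{-10}a$. As long as $a\geq K^{10}\eta$, the minimizer therefore has $E_j(\rho'-\rho)\leq6K^{-9}a$, and~\eqref{localest} gives
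\[
|\rho^{\rm new}_j-\rho_j|\leq8a/K\leq a/2 .
\]
We halve $a$ and repeat. After $O(\log\frac1\eta)$ rounds we have an admissible image within $K^{10}\eta$ of $\rho$ at every pixel. Each round costs
\begin{equation}\label{cost}
n^C(CK^{10})^{L^2}\leq n^Ce^{C\log^3K}\leq n^Ce^{C\log^3B}
\end{equation}
operations.

\section{The Conditioning of Hole Filling}\label{s.cond}
When the phases are known, the global condition number at $\rho$ is
\[
\kappa(\rho)=\sup\Big\{\frac{\|\rho'-\rho\|_2}{\|\Pi_b^\perp(\rho'-\rho)\|_2}:\ \rho'\neq\rho\text{ admissible}\Big\}.
\]
For fixed $B$ it grows more slowly than any power of $n$.

\begin{theorem}\label{known}
Let $b^2<\frac12$ and let $\rho$ be $B$-rough. With probability at least $1-n^{-2}$,
\[
\kappa(\rho)\leq B^Ce^{C(\log n)^{1/3}} .
\]
If the $t_j$ are uniform on $[0,T]$, then $\kappa(\rho)\geq e^{c(\log n)^{1/3}}$ with probability at least $1-e^{-n}$.
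\end{theorem}

\begin{proof}
Taking $\ell^2$ norms in~\eqref{localest} and using~\eqref{leak}, we find
\[
\|f\|_2\leq(L+2)K^{-1}\|f\|_2+2LK^8\|\Pi_b^\perp f\|_2 .
\]
Hence $\kappa(\rho)\leq K^9$.

The lower bound comes from a rare flat patch, as in Lifshitz's argument for random operators. Use the window with $\gamma=b/2$ and $r\approx c(\log n)^{1/3}$. If $c$ is small, the probability that $|t_{j+l}-T/2|\leq2^{-r}$ for all $l\in Q$ is $(2^{1-r}/T)^{L^2}\geq n^{-1/2}$. There are at least $n^2/(4L^2)$ disjoint patches in $S$, so one of them is flat in this sense with probability at least $1-e^{-n}$. Vary $t$ on that patch in the direction $\chi$. The resulting tangent vector $f_{j+l}=\tau'(t_{j+l})\chi_l$ has $\|f\|_2\geq c$ and, by~\eqref{window}, $\|\Pi_b^\perp f\|_2\leq CL^22^{-r}$.
\end{proof}

\begin{example}
Let all $t_j=T/2$. The same argument with $r\approx cn$ gives $\kappa(\rho)\geq e^{cn}$ for every $b>0$, so roughness cannot be dropped. If $\tau(t)$ is replaced by $\lambda t$, then $\tau'$ is constant, and this bound holds for every object with all $t_j\in(0,T)$.
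\end{example}

The proof of Proposition~\ref{local} uses two known inequalities. Nazarov's form of Tur\'an's lemma~\cite{Nazarov} states that a trigonometric polynomial $G$ with $s$ nonzero terms satisfies
\begin{equation}\label{turan}
\sup|G|\leq(14/|Y|)^{s-1}\sup_Y|G|
\end{equation}
for every $Y\subset\bbR/\bbZ$ of positive measure. Next, let $V\subset\bbC^Q$ be a complex subspace whose orthogonal projection has all diagonal entries equal to $\omega>0$. Then
\begin{equation}\label{BL}
\int_V\prod_{l\in Q}h_l(v_l)\,dv\leq\prod_{l\in Q}\Big(\frac1\omega\int_\bbC h_l^{1/\omega}\Big)^\omega
\end{equation}
for all measurable $h_l\geq0$. This is the geometric Brascamp--Lieb inequality of Ball and Barthe~\cite[Proposition 2.8]{BCCT}, applied to the maps $B_lv=v_l/\sqrt\omega$. They satisfy its hypotheses $B_lB_l^*=I$ and $\sum_l\omega B_l^*B_l=I$.

Curvature enters through the next lemma, proved in Appendix~\ref{A1}. Let $\Gamma^+=\tau([-1,T+1])$ and
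\[
p_\varepsilon(z)=\big|\{t\in[0,T]:\ \dist(\tau(t)+\varepsilon z,\Gamma^+)\leq\varepsilon\}\big|,\qquad z\in\bbC .
\]

\begin{lemma}\label{curv}
For $q>2$, $R\geq1$ and every $\varepsilon>0$,
\[
\int_{R\leq|z|\leq2R}p_\varepsilon(z)^q\,dz\leq C_qR^{1-q/2}.
\]
\end{lemma}

Typically $p_\varepsilon(z)$ is of order $1/|z|$. Its power $1/\omega$ is then integrable at infinity exactly when $\omega<\frac12$, which explains the threshold.

\begin{proof}[Proof of Proposition~\ref{local}]
The constants in this proof do not depend on $C_1$. Suppose that~\eqref{localest} fails at $j$ for some $\rho'$. Let $a\leq2$ be the least integer power of $2$ with $a\geq\max_{j+Q}|f|$. Put $\delta=K^{-8}$ and $g_l=\chi_lf_{j+l}/(a\delta)$. Then
\begin{equation}\label{g}
|g_0|\geq K^7/2,\qquad\int_\Theta|\widehat g|^2d\nu\leq1 .
\end{equation}

\emph{Step 1: $g$ has many large entries.} Let $x$ be a row or a column of $g$. By~\eqref{g} and Parseval's identity, $\widehat x$ has $L^2$ norm at most $1$ on the arc $|\theta|>b'/2$, whose length exceeds $\frac14$. So $|\widehat x|\leq3$ on a set of measure $\frac18$. Let $H\geq1$, and suppose that $x$ has an entry of modulus at least $K^2H$. If exactly $s$ entries have modulus at least $H$, then~\eqref{turan}, applied to those entries, gives
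\[
K^2H\leq112^s(3+LH).
\]
Thus $s\geq c\log K$. Apply this to the central row with $H=K^3$, and then with $H=K$ to the column through each entry so obtained. We conclude that
\begin{equation}\label{many}
\#\{l:\ |g_l|\geq K\}\geq c\log^2K .
\end{equation}

\emph{Step 2: the constraints.} We claim that there is a power of two $a'\in[\delta,2]$ such that, with $\varepsilon_l=a'\delta/\chi_l$,
\begin{equation}\label{constraint}
\dist(\rho_{j+l}+\varepsilon_lg_l,\Gamma^+)\leq C\varepsilon_l\qquad\text{whenever }j+l\in S .
\end{equation}
Note that $\varepsilon_lg_l=a'f_{j+l}/a$. If $a\geq\delta$, take $a'=a$, and the distance is zero. Otherwise take $a'\in[\delta,2\delta)$. Since $\Gamma$ is an embedded arc or circle, $f_{j+l}=\tau(t+s)-\tau(t)$ with $t=t_{j+l}$ and $|s|\leq Ca$. Taylor's formula gives $\tau(t)+a'f_{j+l}/a=\tau(t+a's/a)+O(a'^2)$, and $a'^2\leq2\varepsilon_l$. This proves the claim. If $j+l\notin S$, then $g_l=0$.

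\emph{Step 3: a weighted volume.} Let $V\subset\bbC^Q$ consist of the arrays whose transform vanishes at the points of $(L^{-1}\bbZ/\bbZ)^2\cap\Theta$. The projection onto $V$ is circulant, so its diagonal entries equal $\omega=\dim V/L^2=b'^2+O(1/L)$. By~\eqref{g}, $\dist(g,V)\leq1$. Hence there is a Euclidean unit ball in $V$ all of whose points satisfy $\|v-g\|_\infty\leq2$.

Let $C_2$ exceed the constant in~\eqref{constraint} by $2$. If $j+l\in S$, let $I_l(z)$ be the indicator of $\dist(\rho_{j+l}+\varepsilon_lz,\Gamma^+)\leq C_2\varepsilon_l$. Otherwise let it be the indicator of $|z|\leq2$. For a small constant $\alpha>0$ define
\[
Z=\int_V\prod_{l\in Q}I_l(v_l)(1+|v_l|)^\alpha\,dv .
\]
This random variable depends on $j$ and $a'$, but not on $\rho'$. All the indicators equal $1$ on the unit ball just found, whose volume is at least $L^{-2L^2}$. By~\eqref{many}, failure of~\eqref{localest} therefore implies
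\begin{equation}\label{Zbig}
Z\geq L^{-2L^2}e^{c\log^3K}.
\end{equation}

On the other hand, the functions $I_l$ are independent. For $j+l\in S$ they satisfy $\bbE I_l(z)\leq\min(1,Bp_{C_2\varepsilon_l}(z/C_2))$. Fix $q\in(2,b'^{-2})$, so that $1/\omega\geq q$ for large $n$, and choose $\alpha$ with $\alpha/\omega\leq(q-2)/4$. Put $h_l(z)=(1+|z|)^\alpha\,\bbE I_l(z)$. Summing Lemma~\ref{curv} over dyadic $R$ gives $\int h_l^{1/\omega}\leq CB^q$. The same bound is trivial if $j+l\notin S$. Now~\eqref{BL} yields
\[
\bbE Z\leq(CB)^{L^2}.
\]
By Markov's inequality, \eqref{Zbig} has probability at most $(CBL^2)^{L^2}e^{-c\log^3K}$. Since $L\leq C\log K$ and $\log B\leq C_1^{-1}\log K$, this is at most $e^{-\frac c2\log^3K}$ for large $C_1$. There are $(n+1)^2$ choices of $j$ and $O(\log K)$ choices of $a'$. As $\log^3K\geq C_1^3\log n$, a union bound completes the proof.
\end{proof}

\section{Phase Retrieval Outside the Beamstop}\label{s.phase}
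Fix $b<b_0<b_1$ with $b_1^2<\frac12$. We now recover the phases outside the slightly larger hole $W_{b_1}$.

\begin{proposition}\label{phases}
Let $\rho$ be $B$-rough. With probability at least $1-n^{-2}$ the following hold.
\begin{enumerate}
\item[(a)] Let $\rho'$ be admissible. Suppose that its intensities differ from those of $\rho$ by at most $\epsilon$ outside $W_b$, and by at most $\epsilon'$ on all of $J$. Then there are $\sigma\in\{\rho',\rho'^*\}$ and $|u|=1$ with
\[
|u\widehat\sigma(k/M)-\hrho(k/M)|\leq n^C(\epsilon+e^{-cn}\epsilon')\qquad(k\notin W_{b_1}).
\]
\item[(b)] For each $A'$ there is a $C'$ such that, from data with error at most $n^{-C'}$, one can compute in $n^{C'}$ operations an array on $J\setminus W_{b_1}$ that is uniformly within $n^{-A'}$ of $u\hrho$ or of $u\widehat{\rho^*}$, for some $|u|=1$.
\end{enumerate}
\end{proposition}

We begin with a local interpolation formula for oversampled data.

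\begin{lemma}\label{interp}
Let $M'>D+r$ and $\zeta\in\bbC$. There are explicit coefficients $c_k$ such that $G(e(\zeta))=\sum_{k=0}^{M'-1}c_kG(e(k/M'))$ for all polynomials $G$ of degree at most $D$, and
\[
|c_k|\leq e^{3\pi M'|\Im\zeta|}\,|\cos\pi(\Re\zeta-k/M')|^r .
\]
\end{lemma}

\begin{proof}
Apply Lagrange interpolation at the $M'$th roots of unity to the product of $G(w)$ and $\big(\frac12+\frac12we(-\Re\zeta)\big)^r$. At the $k$th node the second factor has modulus $|\cos\pi(\Re\zeta-k/M')|^r$. At $w=e(\zeta)$ it is at least $e^{-\pi r|\Im\zeta|}$, and the Lagrange polynomials there are at most $e^{2\pi M'|\Im\zeta|}$ in modulus.
\end{proof}

Let $P(z,w)=\sum_{j,l=0}^n\rho_{(j,l)}z^jw^l$, and let $P^*(z,w)=z^nw^n\overline{P(1/\bar z,1/\bar w)}$ be the polynomial of the twin. On the torus $F=PP^*$ equals $z^nw^n|P|^2$, so the data are samples of $F$. We always write $w=e(\zeta)$, and regard $P(\cdot,w)$ as having $n$ roots on the Riemann sphere. The sphere is covered by two charts: $|z|\leq1$, and the same disc with $P$ replaced by $z^nP(1/z,w)$. The latter is the polynomial of the reflected object, which is also $B$-rough. For a set $D$ of values of $\zeta$, let $X_D$ be the set of $(z,\zeta)$ with $\zeta\in D$ and $z$ a root of $P(\cdot,w)$.

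Let $R=C_0\log n$ and
\[
U^+=[b_0/2,1-b_0/2]+i[-2R/n,2R/n].
\]
Cut the plane into square cells by the lines $\Re\zeta\in h\bbZ$ and $\Im\zeta\in h(\bbZ+\frac12)$, where $1/h$ is $M$ times a large fixed power of $n$. Let $U$ be the union of the closed cells contained in $U^+$, and let $\Sigma$ be the union of their edges. Then $\Sigma$ is symmetric under conjugation. It contains the real values of $\zeta$ belonging to the detector rows that miss $W_{b_1}$.

The next lemma is proved in Appendix~\ref{A2}.

\begin{lemma}\label{generic}
There are constants $C_3$, independent of $C_0$ and $h$; $C_4$, independent of $h$; and $C_5$, such that the following hold with probability at least $1-n^{-2}$. They hold for all $|z|\leq1$, in both charts, and also with the two coordinates of $S$ interchanged.
\begin{enumerate}
\item[(i)] $|P|+|P_z|\geq n^{-C_3}\max(1,|w|)^n$ if $|\zeta-\frac12|=R/n$.
\item[(ii)] $|P|+|P_z|+\min(|P_w|,|P_{zz}|)\geq n^{-C_4}$ if $\zeta\in U^+$.
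\item[(iii)] Each of $|P|+|P_z|$, $|P^*|+|P^*_z|$ and $|P|+|P^*|$ is at least $n^{-C_5}$ if $\zeta\in\Sigma$.
\item[(iv)] $|\Im(P_{11}P_{22}\overline{P_{12}P_{21}})|\geq n^{-C_5}$. Here $P_{ij}=P(x_i,x_j)$, and $x_1,x_2$ are two fixed adjacent $M$th roots of unity nearest to $-1$.
\end{enumerate}
\end{lemma}

We assume these conclusions, together with the almost sure event that $P(z,-1)$ and $P(-1,w)$ have degree $n$. The key fact is that the zero set of $P$ is already connected over a region where the data control $F$. The proof uses a sum of residues, in the spirit of Abel's theorem and of the trace test in numerical algebraic geometry~\cite{SVW}.

\begin{lemma}\label{conn}
If $C_0=C_3+6$ and the power defining $1/h$ is large enough, then $X_\Sigma$ is connected.
\end{lemma}

\begin{proof}
By (ii), $P(\cdot,w)$ does not vanish identically for any $\zeta\in U$. Suppose first that $X_U$ is the union of two disjoint nonempty closed sets $X'$ and $X''$. By continuity of roots, each has a constant, positive number of points over every $\zeta$, counted with multiplicity. Choose roots $z'$ in $X'$ and $z''$ in $X''$ over $\zeta=\frac12$, and set
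\[
G(z)=\frac{\max(1,|z'|)\max(1,|z''|)}{(z-z')(z-z'')}\,P(z,-1).
\]
This polynomial has degree $n-2$. Dividing out a factor $(z-z')/\max(1,|z'|)$ increases the $\ell^1$ norm of the coefficients by at most a factor $n$, by Horner's rule applied from the appropriate end. So the coefficients of $G$ have $\ell^1$ norm at most $n^5$. Define
\[
\Phi(\zeta)=e(n\zeta/2)\sum_{z:\,(z,\zeta)\in X'}\operatorname{Res}_z\frac{G\,dz}{P(\cdot,w)} .
\]
Locally the sum is an integral over a fixed contour, so $\Phi$ is holomorphic inside $U$. By the choice of $G$, $|\Phi(\frac12)|\geq\frac12$.

In the second chart the differential has the same form, up to sign, with the coefficients of $G$ reversed. Hence (i) gives $|\Phi(\zeta)|\leq n^{C_3+6}e^{-\pi n|\Im\zeta|}$ on the circle $|\zeta-\frac12|=R/n$. The mean of $\pi n|\Im\zeta|$ over this circle is $2R$. Since $\log|\Phi|$ is subharmonic,
\[
-\log2\leq(C_3+6)\log n-2C_0\log n,
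\]
which is false. Thus $X_U$ is connected.

Now let $(z_0,\zeta_0)\in X_U$ be a point where $P_z=0$, in a chart with $|z_0|\leq1$. By (iii), $\zeta_0$ is interior to a cell. By (ii), $|P_w|$ and $|P_{zz}|$ are at least $n^{-C_4}$ there. All derivatives of order at most three are bounded by $n^C$ within distance $1/n$ of this point. Hence there is a radius $s=n^{-C}$, independent of $h$, with two properties. The map $(P,P_z)$, whose Jacobian at the point is $-P_\zeta P_{zz}$, is injective on the bidisc of radius $s$. Also, for $\zeta=\zeta_0$ and $|z-z_0|\leq s$, the function $P$ differs from its quadratic Taylor term by at most half the modulus of that term.

For small enough $h=n^{-C}$, Rouch\'e's theorem gives exactly two roots in $|z-z_0|<s$ over every point of the cell. They meet only over $\zeta_0$, at a square-root branch point, so they are exchanged along the boundary of the cell. Consequently every component of the zero set over a cell is either a single sheet or such a pair. In both cases its part over the boundary of the cell is connected. A separation of $X_\Sigma$ would therefore extend, cell by cell, to a separation of $X_U$.
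\end{proof}

\begin{proof}[Proof of Proposition~\ref{phases}]
(a) Let $P'$ be the polynomial of $\rho'$, and let $F'=P'P'^*$. On a detector row that misses $W_b$, the coefficients in $z$ of $F'-F$ are at most $\epsilon$. On the other rows they are at most $\epsilon'$. Apply Lemma~\ref{interp} with $M'=M$, $D=2n$ and $r=n-1$. It shows that for all $\zeta\in U$ these coefficients are at most $n^C\eta$, where $\eta=\epsilon+e^{-cn}\epsilon'$. We may assume that $\eta$ is below any fixed power of $1/n$, since otherwise the claim is trivial.

By (iii), $|F|+|F_z|\geq n^{-C}$ over $\Sigma$ in both charts. Indeed, if one factor of $F$ is very small, then its derivative and the other factor are not. So the $2n$ roots of $F(\cdot,w)$ are $n^{-C}$-separated on the sphere. By Rouch\'e's theorem, $F'(\cdot,w)$ has exactly one root within $n^C\eta$ of each. That root is simple, so it belongs to exactly one of $P'$ and $P'^*$. The alternative is locally constant on $X_\Sigma$, and hence constant by Lemma~\ref{conn}. After interchanging $P'$ and $P'^*$ if necessary, the roots of $P'$ are within $n^C\eta$ of those of $P$ over all of $\Sigma$.

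Consider a detector row that misses $W_{b_1}$. For $|z|=1$ we have $|P|=|P^*|$, so $|P|\geq n^{-C}$ by (iii), and the roots are at distance at least $n^{-C}$ from the unit circle. Thus $P'/P$ equals a constant times $1+O(n^C\eta)$ on the row. Comparing intensities, we may take the constant to be unimodular.

The same argument applies to the columns that miss $W_{b_1}$, with either $P'$ on all of them or $P'^*$ on all of them. The product in (iv) is unchanged by unimodular factors attached to rows or to columns, and it is conjugated on passing to the twin. In the second case it would be within $n^C\eta$ of its own conjugate, contrary to (iv). So the first case holds. Each of these rows crosses each of these columns, and therefore all the constants agree to within $n^C\eta$. Together the rows and columns cover $J\setminus W_{b_1}$.

(b) Apply Lemma~\ref{interp} to the coefficients computed from the fully measured rows, using zero for the other rows. If the data error is $\epsilon$, this gives the coefficients of $F(\cdot,w)$ over $\Sigma$ to within $n^C(\epsilon+e^{-cn})$. Compute the roots, to inverse polynomial accuracy, at polynomially many closely spaced points of $\Sigma$, including its vertices and real points. The true roots are $n^{-C}$-separated and move with speed at most $n^C$. Matching nearest neighbors therefore reconstructs the covering of $\Sigma$ by the zero set of $F$.

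By Lemma~\ref{conn} this covering has exactly two components: $X_\Sigma$ and its image under $(z,\zeta)\mapsto(1/\bar z,\bar\zeta)$. Choosing one, and normalizing by the data, gives $P$ on all the rows or $P^*$ on all the rows, up to one unimodular factor per row. Do the same for the columns. As in (a), condition (iv) tells us which choices correspond, and the crossings determine the factors up to a common one.
\end{proof}

\section{Hole Filling and Image Reconstruction}\label{s.rec}
To combine Theorem~\ref{known} with Proposition~\ref{phases} we must remove the factor $u$, since $u\sigma$ need not be admissible. We use the following lemma, proved in Appendix~\ref{A1}. Here $\overline\Gamma$ denotes the complex conjugate of $\Gamma$.

\begin{lemma}\label{rigid}
There is an integer $r_0$ with the following property. If $x_1,\dots,x_{r_0}\in\Gamma$ are $s$-separated, $0<s\leq\frac12$, and $|u|=1$, then
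\[
\max_i\dist(x_i,u\Gamma)\geq s^C|u-1| .
\]
If $\mu>0$, then also $\max_i\dist(x_i,u\overline\Gamma)\geq s^C$.
\end{lemma}

A pixel value lies in a given disc of radius $s$ with probability at most $CBs$. Take $s=c/B$ and select greedily among the values $\rho_{(j,0)}$ on one edge of $S$. Until $r_0$ have been selected, each new value is at distance at least $s$ from those already selected with probability at least $\frac12$. So, with probability at least $1-e^{-cn}$, the edge contains $r_0$ values that are $s$-separated. We assume this event, the event of Proposition~\ref{phases}, and the event of Proposition~\ref{local} for the hole $W_{b_1}$. Together they have probability at least $1-1/n$.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Let $\epsilon=\|\ba^2(\rho')-\ba^2(\rho)\|_\infty$ and $d=d(\rho',\rho)$. Proposition~\ref{phases}(a) applies with $\epsilon'=n^Cd$. It gives $f=u\sigma-\rho$ with
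\[
|\widehat f(k/M)|\leq\eta:=n^C(\epsilon+e^{-cn}d)\qquad(k\notin W_{b_1}).
\]
Each polynomial $G_j(w)=\sum_lf_{(j,l)}w^l$ is then at most $\eta$ at the values of $w$ belonging to rows that miss $W_{b_1}$. Since $b_1/2<0.36$, Lemma~\ref{interp} bounds $G_j$ by $n^C(\eta+e^{-cn}\|f\|_\infty)$ on the arc $0.4\leq\zeta\leq0.6$. On the rest of the unit circle it is at most $(n+1)\|f\|_\infty$. As $\log|G_j|$ is subharmonic,
\begin{equation}\label{edge}
|f_{(j,0)}|=|G_j(0)|\leq n^C(\eta+e^{-cn}\|f\|_\infty)^{1/5}\|f\|_\infty^{4/5}.
\end{equation}

Suppose that $\mu>0$ and $\sigma=\rho'^*$. Then $u\sigma$ takes values in $u\overline\Gamma$, so by Lemma~\ref{rigid} the left side of~\eqref{edge} is at least $n^{-C}$ for some $j$. Since $\|f\|_\infty\leq4$ and $d\leq2(n+1)$, this forces $\epsilon\geq n^{-C}$, and the desired inequality is trivial.

In the remaining cases $\sigma$ is admissible and $d\leq\|\sigma-\rho\|_2$. Put $x=|u-1|$. Theorem~\ref{known} for $W_{b_1}$ gives
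\[
\|\sigma-\rho\|_2\leq n^C(\eta+x),\quad\text{and so}\quad\|f\|_\infty\leq n^C(\eta+x).
\]
Lemma~\ref{rigid} and~\eqref{edge} now yield
\[
x\leq n^C(\eta+e^{-cn}x)^{1/5}(\eta+x)^{4/5}.
\]
Either $x\leq\eta$, or this implies $x\leq n^C(\eta+e^{-cn}x)$. In both cases $x\leq n^C\eta$. Hence $d\leq n^C(\epsilon+e^{-cn}d)$, and the last term can be absorbed on the left.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $A'$ be a large constant. If $\epsilon$ exceeds a suitable fixed power of $1/n$, depending on $A'$, we may return zero. Otherwise we proceed in three steps.
\begin{enumerate}
\item Compute the array of Proposition~\ref{phases}(b).
\item Multiply this array, and the corresponding array for its twin, by each point of an $n^{-A'}$-net of the unit circle. Extend each product by zero, invert the DFT, and run the algorithm of Section~\ref{s.alg} for $W_{b_1}$ with $\eta=n^{3-A'}$. Keep the output $\rho^{(0)}=\tau(t^{(0)})$ whose data are closest to $y$.
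\item Let $\mathcal I(t')=\ba^2(\tau(t'))$, and let $D^\dagger$ be the Moore--Penrose inverse of its Jacobian at $t^{(0)}$. Iterate $t^{(k+1)}=t^{(k)}-D^\dagger(\mathcal I(t^{(k)})-y)$.
\end{enumerate}
One of the inputs in step 2 is within $\eta$ of $\Pi_{b_1}^\perp\rho$, so one output is within $K^{10}\eta$ of $\rho$ at every pixel. All outputs are admissible. Part (a) therefore gives $d(\rho^{(0)},\rho)\leq n^{C-A'}$, with $C$ independent of $A'$. When $\mu=0$, part (a) also holds at $\rho^*$, so we may replace $\rho$ by $\rho^*$ if necessary and choose each $t_j$ modulo $2\pi$. Thus $\|t^{(0)}-t\|_2\leq n^{C-A'}$.

Almost surely all $t_j$ lie in $(0,T)$. Letting $\rho'$ tend to $\rho$ in (a) shows that the Jacobian of $\mathcal I$ at $t$ has least singular value at least $n^{-C}$. The second derivatives of $\mathcal I$ are at most $n^C$ nearby. For large $A'$, Taylor's formula and induction therefore give
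\[
\|t^{(k+1)}-t\|_2\leq\tfrac12\|t^{(k)}-t\|_2+n^C\epsilon .
\]
After $O(\log\frac1\epsilon)$ iterations we return $\tau(t^{(k)})$. The operation count follows from~\eqref{cost}.
\end{proof}

\section{The Effects of Noise Above the Threshold}\label{s.big}
When the beamstop covers more than half of the detector, there are too many nearly invisible images for the admissible set to avoid them.

\begin{proof}[Proof of Theorem~\ref{converse}]
Choose $\gamma>0$ with $b-4\gamma>2^{-1/2}$. Put $r=\lceil\gamma n\rceil$, $M'=n+r+1$ and $N=(n+1)^2$. Let $H$ be the space of polynomials of degree at most $n$ that vanish at $e(k/M')$ whenever $|k/M'|\geq b/2-\gamma$. Counting conditions gives $\dim H\geq(b-4\gamma)(n+1)$. Identify $H\otimes H$ with the images on $S$ whose rows and columns all belong to $H$. By Lemma~\ref{interp} there is a $c>0$ such that
\begin{equation}\label{invisible}
|\widehat f(\theta)|\leq e^{-2cn}\|f\|_2\qquad(f\in H\otimes H,\ |\theta|>b/2).
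\end{equation}
The real codimension of $H\otimes H$ in $\bbC^S$ is at most $(1-2\alpha)N$, for a fixed $\alpha>0$.

(a) The tangent space at $\rho$ to the admissible images has real dimension $N$, so it contains a nonzero element of $H\otimes H$. Move $t$ by a sufficiently small amount in the corresponding direction, and use~\eqref{invisible} together with $|\hrho|\leq2N$.

(b) Project the admissible images onto $(H\otimes H)^\perp$. Partition the result into at most $(n^C/\epsilon)^{(1-2\alpha)N}$ cells of diameter $n^{-4}\epsilon$. By~\eqref{invisible}, images belonging to the same cell have data within $\epsilon$ of one another. For each cell fix the data $y$ of one of its images. The resulting outputs $\mathcal R(y)$ are not random. Each satisfies $d(\mathcal R(y),\rho)\leq\epsilon^{1-\alpha}$ with probability at most $2(CB\epsilon^{1-\alpha})^N$. The sum of these probabilities is at most $2(n^C\epsilon^\alpha)^N\leq e^{-n}$. This proves (b) with $c'=\alpha c$.
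\end{proof}

\section{Conclusions}
For rough single-material objects in the discrete projection model, the missing data problem changes from polynomially to exponentially ill-conditioned when a square beamstop passes half of the area of the detector. Below that size, and for fixed roughness, the hole itself costs only a factor $\exp(O((\log n)^{1/3}))$ once the phases are known. The exponential law of~\cite{BBE} describes what the support can supply. The nonlinear dependence of the exit wave on the thickness supplies much more.

These results have limits. We assume that the material and the incident intensity are known, and that the object is rough at the scale of a pixel throughout $S$. The exponents in Theorem~\ref{main} are large, so the algorithm establishes tractability and is not proposed for practical use. We have not treated the borderline $b^2=\frac12$, the thresholds for other shapes of beamstop, or continuum objects.

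\appendix
\section{Appendix}\label{A1}
Here we prove the two lemmas about the curve $\Gamma$.

\begin{proof}[Proof of Lemma~\ref{curv}]
Since $p_\varepsilon\leq T$, we may assume that $R\geq4$. Let $R\leq|z|\leq2R$. If $t$ is counted by $p_\varepsilon(z)$, then
\[
|e^{\lambda t}(e^{\lambda s}-1)-\varepsilon z|\leq|\varepsilon z|/R
\]
for some $s$ with $0<|s|\leq T+1$. When $\mu=0$ we take $0<|s|\leq\pi$ instead. On each half of this range choose a continuous branch of $\Lambda(s)=\lambda^{-1}\log(e^{\lambda s}-1)$. Taking logarithms gives
\begin{equation}\label{logs}
|t+\Lambda(s)-\xi|\leq\eta:=C/R,
\end{equation}
where $\xi$ is a value of $\lambda^{-1}\log(\varepsilon z)$. The imaginary part of $\lambda(t+\Lambda(s))$ is bounded, so only boundedly many branches occur. As $z$ ranges over the annulus, $\xi$ ranges over a set of bounded diameter, and the area elements satisfy $dz\leq CR^2d\xi$.

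We have $\Lambda'(s)=(1-e^{-\lambda s})^{-1}$, and hence
\[
\frac{|\Im\Lambda'(s)|}{|\Lambda'(s)|}=\frac{e^{\mu s}|\sin s|}{|1-e^{-\lambda s}|}.
\]
This ratio is bounded below, including as $s\to0$, except near the finitely many nonzero multiples of $\pi$ in the range. At those points $\Lambda$ is smooth and $\Im\Lambda$ has nondegenerate critical points. Let $y_k$ be the critical values. The part of the curve $\Lambda$ on which $|\Im\Lambda-\Im\xi|\leq\eta$ then consists of boundedly many arcs, of total length at most
\[
C\eta\Big(1+\sum_k(\eta+|\Im\xi-y_k|)^{-1/2}\Big).
\]
By the real part of~\eqref{logs}, the measure of the possible $t$ obeys the same bound. Since $q>2$, the integral of its $q$th power over a set of $\xi$ of bounded diameter is at most $C_q\eta^{1+q/2}$. Multiplying by $CR^2$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{rigid}]
We use two properties of globally subanalytic sets, that is, sets defined by first-order formulas in polynomials and in analytic functions restricted to compact boxes~\cite{vdD}. In such a family of sets, the finite members have bounded cardinality. A positive function on $(0,\frac12]$ with such a graph is bounded below near $0$ by a power of its argument.

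The curve $u\Gamma$ is a circle or an arc of a logarithmic spiral, with center $-u$. Any subarc determines the center and, when $\mu>0$, the handedness. By analyticity, $\Gamma\cap u\Gamma$ is finite for $u\neq1$, and $\Gamma\cap u\overline\Gamma$ is finite when $\mu>0$. The points $x\in\Gamma$ at which $ix$ is zero or tangent to $\Gamma$ correspond to critical points of $|\tau|^2$, so they are also finite in number. Choose $r_0$ larger than all of these cardinalities.

Fix $s$. We claim that the best constant in the first inequality is positive. If not, there are $u_k\neq1$ and $s$-separated points $x_i^k$ with $\dist(x_i^k,u_k\Gamma)=o(|u_k-1|)$. Pass to limits $u$ and $x_i$, noting that the $x_i$ are distinct. If $u\neq1$, then all $x_i$ lie in $\Gamma\cap u\Gamma$. If $u=1$, then $\Gamma$ has chords issuing from $x_i^k$ of the form $(\bar u_k-1)(x_i+o(1))$, so each $ix_i$ is zero or tangent to $\Gamma$. Both cases contradict the choice of $r_0$.

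When $\mu>0$, compactness shows in the same way that the best constant in the second inequality is positive. Both best constants, truncated at $1$, are nondecreasing, globally subanalytic functions of $s$. They are therefore at least $s^C$.
\end{proof}

\section{Appendix}\label{A2}
The proof of Lemma~\ref{generic} uses a bound on densities. Let $Y=\sum_{j\in S}\rho_jv_j$ with fixed $v_j\in\bbC^r$ and $r\leq4$. Suppose that there are five disjoint $r$-tuples of pixels, each of whose vectors have determinant of modulus at least $\Delta$. Then
\begin{equation}\label{density}
Y\text{ has a density bounded by }CB^{5r}\Delta^{-2}\leq n^C\Delta^{-2}.
\end{equation}
To see this, condition on the other pixels. At the cost of a factor $(BT)^{5r}$ we may take the chosen $t_j$ to be uniform. The curvature of $\Gamma$ does not vanish, so by van der Corput's lemma~\cite[Chapter VIII]{Stein} the characteristic function of $\tau(t_j)$ is $O((1+|\xi|)^{-1/2})$. It therefore belongs to $L^5(\bbC)$. After a linear change of variables, the characteristic function contributed by each tuple has $L^5(\bbC^r)$ norm at most $C\Delta^{-2/5}$. H\"older's inequality and Fourier inversion give~\eqref{density}.

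\begin{proof}[Proof of Lemma~\ref{generic}]
Conditions (i)--(iii) ask for lower bounds on certain random vectors $Y(p)$, where $p=(z,\zeta)$ runs over a set of real dimension $k=3$ or $k=4$. Each $Y$ is $n^C$-Lipschitz in $p$. If $|Y|\leq s\leq1$ at one point, then $|Y|\leq2s$ on a set of $k$-dimensional measure at least $n^{-C}s^k$. Markov's inequality gives
\begin{equation}\label{net}
\Pr\big(\min|Y|\leq s\big)\leq n^Cs^{-k}\int\Pr\big(|Y(p)|\leq2s\big)\,dp .
\end{equation}

For (i), take $Y=(P,P_z)/\max(1,|w|)^n$ and the pairs of pixels $(0,l),(1,l)$. Use the five smallest values of $l$ if $|w|\leq1$, and the five largest otherwise. Then $\Delta\geq\frac12$, and~\eqref{net} is at most $n^Cs$. Because of the normalization, this $C$ does not depend on $C_0$.

For (ii), take $Y=(P,P_z,P_w)$ with the triples $(0,l),(0,l+1),(1,l)$, and $Y=(P,P_z,P_{zz})$ with the triples $(0,l),(1,l),(2,l)$. Use $l=0,2,4,6,8$. The determinants have moduli $|w|^{3l}$ and $2|w|^{3l}$, so~\eqref{net} is at most $n^Cs^2$. The mesh $h$ plays no role here.

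For (iii), the pair $(P,P_z)$ is treated as in (i). The bound for $(P^*,P^*_z)$ follows from that for $(P,P_z)$ in the other chart at $(\bar z,\bar\zeta)$, since $n^{-C}\leq|w|^n\leq n^C$. For $Y=(P,\overline{P^*})$, pixel $(j,l)$ has the vector $(z^jw^l,\bar z^{n-j}\bar w^{n-l})$. The pair $(0,l),(n,l')$ has determinant
\[
w^l\bar w^{n-l'}\big(1-|z|^{2n}|w|^{2(l'-l)}\big).
\]
For one of the two choices $l'=l$ and $l'=l+1$, its modulus is at least $n^{-C}D$, where $D=1-|z|+|\Im\zeta|$. Again use $l=0,2,4,6,8$. Applying~\eqref{density} both to $Y$ and to $P$ alone, we obtain
\[
\Pr(|Y|\leq2s)\leq n^C\min(s^2,s^4D^{-2})\leq n^Cs^{7/2}D^{-3/2}.
\]
The integral of $D^{-3/2}$ over $\{|z|\leq1\}\times\Sigma$ is at most $n^C$. Indeed, $D\geq h/2$ on horizontal edges, and on vertical edges the singularity has codimension two and is integrable. So~\eqref{net} is at most $n^Cs^{1/2}$.

For (iv), take $Y=(P_{ij})\in\bbC^4$ and five disjoint $2\times2$ blocks of pixels. Each determinant has modulus $|x_1-x_2|^4\geq n^{-C}$. Thus $Y$ has density at most $n^C$, and $|Y|\leq n^C$. Integrating first in $P_{11}$ shows that the imaginary part in (iv) has modulus at most $s$ with probability at most $n^Cs$.

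In each case take $s$ to be a sufficiently high power of $1/n$. A union bound over the conditions, the charts and the two coordinate directions completes the proof.
\end{proof}

\end{document}
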